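# Optimal Qubit Counts of Parametrized Quantum Circuits for Functions in Sobolev Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Parametrized quantum circuits (PQCs) with one data-encoding layer approximate continuous, $p$-integrable and Sobolev functions. The theorems establishing this bound neither the number of qubits nor the norm of the observable, which governs the number of measurement shots. We determine the trade-off between the two. Approximating $W^{s,p}$ functions of $N$ variables, $s>\max\{k,N/p\}$, to error $\epsilon$ in $W^{k,p}$ with observables of norm at most $B$ takes

$$\max\Big\{\frac{N}{2(s-k)}\log_2\frac1\epsilon,\ \ \frac{N-2s}{s-k}\log_2\frac1\epsilon-2\log_2B\Big\}+O(1)$$

qubits, as long as $B$ exceeds the supremum of the targets by a fixed margin. A bounded observable thus costs only $O(1)$ extra qubits exactly when $s\ge N/4$. We also construct one universal family of commuting Hamiltonians that attains this count for all Hölder classes at once, up to $O((\log\log(1/\epsilon))^3)$ qubits. The lower bound holds for every fixed data encoding, however deep or nonlinear.

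## 1 Introduction

Quantum machine learning often uses a parametrized quantum circuit (PQC) as a regression model. The input is written into a quantum state, and the prediction is the expectation value of an observable. The basic model with one encoding layer is

$$f(x)=\langle\Gamma|S^\dagger(x)\,M\,S(x)|\Gamma\rangle,\qquad x\in\mathbb R^N, \tag{1}$$

where the state $|\Gamma\rangle$ and the observable $M$ are trained. Schuld, Sweke and Meyer [2] proved that such models are dense in $L^2$. Manzano, Dechant, Tura and Dunjko [1] extended this to $L^p$, $C^0$ and the Sobolev spaces $H^k$. Two costs remain uncontrolled in these theorems. One is the number $n$ of qubits. The other is the norm of $M$: estimating (1) to accuracy $\epsilon$ by repeated measurement can take of order $\|M\|^2/\epsilon^2$ shots.

Rates are known for several other architectures [3–6]. For multivariate targets of smoothness $s$, Neufeld, Schmocker and Tran [5] use $(N/s)\log_2(1/\epsilon)+O(1)$ qubits and multiply the output by a factor of order $\epsilon^{-N/s}$. Tang, Zhang and Sun [6] obtain $L^2$ bounds for Sobolev functions with a register that indexes the Fourier modes, again with a rescaled output. Jing et al. [7] implement polynomials of degree $K$, up to a normalization, on about $(N-1)\log_2K$ qubits. If trainable gates may be placed between arbitrarily many encoding layers, one qubit is already universal [8]. That is a different regime from (1).

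For the model (1), the closest work concerns the frequency spectrum. Exponential encodings [9] and Golomb-type encodings [10, 11] supply exponentially many frequencies, up to about $4^n$. However, the coefficients of the available frequencies can be exponentially small [12, 13]. It is therefore unclear whether these spectra help once the observable is bounded.

We answer this question with two results. The first is a set of encodings for which $\|M\|$ can stay arbitrarily close to the supremum of the targets. For $s\ge N/4$ they use half the leading-order qubit count of [5], need no growing rescaling, and approximate derivatives as well. For rougher targets they trade qubits against $\|M\|$. The second result is a matching lower bound, valid for all fixed encodings and also for Hamiltonians adapted to the target. Together they give the cost of the simultaneous approximation of values and derivatives that is needed, for instance, when solving differential equations.

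Several ingredients come from earlier work. The spectrum in Theorem 2 is a classical difference basis, used in the spirit of [10, 11]. Theorem 3 uses the random-submatrix argument of Rudelson and Vershynin [16]. Theorem 4 combines the quantum-proof extractor of De, Portmann, Vidick and Renner [17] with the small-bias randomization of Ambainis and Smith [18]. The use of extractors to derandomize norm embeddings is an idea of Indyk [19]. The Rademacher estimate in the lower bound extends one of Cheng, Hsieh and Yeh [14], and polynomial counting was used for gate lower bounds in [15].

Section 2 states the approximation theorems and Section 3 the lower bounds. Section 4 works through an example and Section 5 concludes. The proofs are in the appendices.

## 2 PQCs and optimal universal approximation

We first recall the result of [1] and then give its quantitative versions, Theorems 2, 3 and 4. All logarithms are in base 2.

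**Definition 1.** An *encoding* on $n$ qubits is a smooth map $S$ from $\mathbb R^N$ to the unitaries on $\mathbb C^{2^n}$. It is a *Hamiltonian encoding* if $S(x)=\exp(-i\sum_jx_jH_j)$ with commuting Hermitian $H_j$. Its *spectrum* is then the set of joint eigenvalues, a subset of $\mathbb R^N$. It is a *product encoding* if $S(x)=e^{-ix_1H}\otimes\cdots\otimes e^{-ix_NH}$.

References [1, 2] use product encodings. For $N=1$ these are all the Hamiltonian encodings. A family $\{H_m\}$ is called universal if every finite set of integers is contained in the set of eigenvalue differences of some $H_m$. Throughout, $U$ is a Lipschitz domain with closure in $(0,2\pi)^N$, such as the cube produced by the data normalization of [1], after a translation.

**Theorem 1 (Convergence in $H^k$)** [1, Theorem 4]. *Given a universal family $\{H_m\}$, a target $f^*\in H^k(U)$ and $\epsilon>0$, some model (1) with the product encoding of some $H_m$ satisfies $\|f-f^*\|_{H^k}<\epsilon$.*

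A rate requires a class of targets and a good choice of Hamiltonians. Fix an integer $k\ge0$, an exponent $1\le p\le\infty$, a real $s>\max\{k,N/p\}$, a radius $\varrho>0$ and a margin $0<\eta\le1$. Let

$$\mathcal F=\{f^*:U\to\mathbb R\ :\ \|f^*\|_{W^{s,p}(U)}\le\varrho,\ \|f^*\|_\infty\le1\}.$$

Here $W^{s,2}=H^s$, and $W^{s,\infty}$ is the Hölder space of order $s$ (that is, $C^{s-1,1}$ for integer $s$). Errors in $W^{k,p}$ include the $L^p$, $C^0$ and $H^k$ distances of [1].

Since $|f|\le\|M\|$, a target of supremum 1 forces $\|M\|$ to be essentially at least 1. We allow any bound $B\ge1+\eta$. Unless stated otherwise, constants, including those in $\lesssim$ and $O(\cdot)$, depend only on $N,U,k,p,s,\varrho,\eta$.

**Definition 2.** The error $E(f^*;S,B)$ is the infimum of $\|f-f^*\|_{W^{k,p}(U)}$ over the models (1) with encoding $S$, a unit vector $|\Gamma\rangle$ and $\|M\|\le B$. The *resolution* $K(n,B)$ is the largest $K\ge1$ such that

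$$K^{N/2}\le2^n\qquad\text{and}\qquad K^{N-2s}\le2^nB^2. \tag{2}$$

For $s\ge N/4$ the first condition implies the second, so $K(n,B)=2^{2n/N}$. In all cases $K(n,B)\ge2^{n/N}$.

For smooth targets an explicit product encoding suffices.

**Theorem 2 (Rate for product encodings).** *Let $Q=2^{m-1}$, and let $H_m$ be an $m$-qubit Hamiltonian with eigenvalues $0,1,\dots,Q-1$ and $Q,2Q,\dots,Q^2$. Let $S$ be its product encoding on $n=Nm$ qubits. If $s>N/2$, then every $f^*\in\mathcal F$ satisfies*

$$E(f^*;S,1+\eta)\lesssim2^{-2n(s-k)/N}.$$

For $p\le2$, and in particular for the spaces $H^s$, this covers the whole range $s>N/p$. The proof pays for each Fourier coefficient separately. That fails for $s\le N/2$, where the coefficients need not be summable. The next theorem removes the restriction.

**Theorem 3 (Rate for random Hamiltonians).** *For every $n$, $B\ge1+\eta$ and $0<\delta<1$ there is a probability distribution on $n$-qubit Hamiltonian encodings with integer spectrum such that each $f^*\in\mathcal F$ satisfies*

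$$E(f^*;S,B)\le C_\delta\,K(n,B)^{-(s-k)}$$

*with probability at least $1-\delta$.*

The distribution does not depend on the target, but a given sample may fail for some targets. In Theorem 1, by contrast, one family serves all targets. Our main construction restores this property.

**Theorem 4 (One family for all Hölder classes).** *There is a sequence $S_n$ of $n$-qubit Hamiltonian encodings with integer spectra, depending only on $N$, with the following property. For $p=\infty$, every choice of $U,k,s,\varrho,\eta$, every $B\ge1+\eta$ and every $f^*\in\mathcal F$,*

$$E(f^*;S_n,B)\lesssim2^{O(\log^3n)}\,K(n,B)^{-(s-k)}.$$

Appendix A contains the proofs of these three theorems.

**Remark.** One more qubit reduces the readout to a single Pauli measurement. With $A=M/B$, the matrix

$$\begin{pmatrix}A&\sqrt{1-A^2}\\ \sqrt{1-A^2}&-A\end{pmatrix}$$

is a traceless Hermitian involution, hence unitarily equivalent to $Z$ on one qubit. So $f=B\langle Z\rangle$ in a circuit $W^{(2)}S(x)W^{(1)}$ whose trainable blocks have $O(4^n)$ elementary gates [20]. For $s\ge N/4$ and $B=1+\eta$, Theorem 3 then reaches error $\epsilon$ with $O(\epsilon^{-N/(s-k)})$ such gates, and one evaluation takes $O(\epsilon^{-2})$ shots.

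## 3 Connections between the qubit number and the observable norm

Each condition in (2) expresses an obstruction. Resolving the scale $1/K$ means fitting $K^N$ independent signs, each with amplitude $K^{-s}$. An observable has only $4^n$ parameters, which gives the first condition. An observable of norm $B$ can correlate with typical signs only at amplitude $B(2^n/K^N)^{1/2}$, which gives the second. The following theorem makes this rigorous.

**Theorem 5 (Lower bound for all encodings).** *For every $n$, every $B\ge1+\eta$ and every $n$-qubit encoding $S$, some $f^*\in\mathcal F$ satisfies*

$$E(f^*;S,B)\gtrsim K(n,B)^{-(s-k)}.$$

*Moreover, a single $f^*\in\mathcal F$, depending on $n$ and $B$, satisfies this for all $n$-qubit Hamiltonian encodings.*

The first statement covers any classical preprocessing and any amount of untrained re-uploading. The second covers trainable frequencies. Neither covers trainable gates placed between several encoding layers.

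Let $n^*$ be the real number with $K(n^*,B)^{-(s-k)}=\epsilon$, namely

$$n^*=\max\Big\{\frac{N}{2(s-k)}\log\frac1\epsilon,\ \ \frac{N-2s}{s-k}\log\frac1\epsilon-2\log B\Big\}.$$

By (2), $K(n+t,B)\ge2^{t/N}K(n,B)$ for $t\ge0$. Factors in the error therefore become additive terms in $n$, and Theorems 2–5 give the following.

**Corollary 6 (Optimal qubit count).** *Let $0<\epsilon<1/4$ and $B\ge1+\eta$. Consider the least $n$ for which $E(f^*;S,B)\le\epsilon$ can be achieved for all $f^*\in\mathcal F$.*

1. *If a Hamiltonian encoding may be chosen for each target, this number is $n^*+O(1)$.*
2. *If one arbitrary encoding must serve all targets, it is at least $n^*-O(1)$. It is at most $n^*+O(1)$ when $s>N/2$, and at most $n^*+O((\log\log(1/\epsilon))^3)$ when $p=\infty$.*

For $s<N/4$, each qubit removed must be paid for by doubling $B^2$, until the first term of $n^*$ is reached.

Theorems 3 and 4 use commuting Hamiltonians that are not of product form. In general this is necessary.

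**Theorem 7 (Lower bound for product encodings).** *Fix $B$ and an integer $a$ with $s<a<N$. If a product encoding $S$ on $n$ qubits satisfies $E(f^*;S,B)\le\epsilon$ for all $f^*\in\mathcal F$, then*

$$n\ge\frac1{s-k}\Big(N-\frac{sN}{N-a}\Big)\log\frac1\epsilon-O_B(1).$$

When $s\le N/4$ and $a<N/2$, the leading coefficient is strictly larger than that of $n^*$. Theorems 5 and 7 are proved in Appendix B.

## 4 An illustrative example

Suppose that the targets have bounded second derivatives, and that values and gradients are both wanted uniformly to accuracy $\epsilon$. Then $s=2$, $k=1$ and $p=\infty$. The Pauli family discussed in [1, 2] has degree proportional to $m$ and needs of order $1/\epsilon$ qubits. The table gives the coefficient of $\log(1/\epsilon)$ in the optimal qubit count with a fixed encoding.

| | $N=3$ | $N=8$ | $N=12$ |
|---|---|---|---|
| Any encoding, unrestricted $M$ | $3/2$ | $4$ | $6$ |
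| Any encoding, $B=1+\eta$ | $3/2$ | $4$ | $8$ |
| Product encodings, $B=1+\eta$ | $3/2$ | $\ge24/5$ | $\ge28/3$ |

Up to $N=8$ the bound on the observable is free to leading order. At $N=12$, reaching the coefficient 6 requires $B$ of order $1/\epsilon$. In each dimension, the single family of Theorem 4 attains both of the first two rows.

## 5 Conclusions

We have turned the universality theorems of [1] into sharp statements about qubits and observable norm, with a transition at $s=N/4$. For Hölder classes, one fixed layer of commuting Hamiltonians is within $O(\log^3n)$ qubits of the best fixed encoding of any kind.

Three questions remain open. The term $O(\log^3n)$ is the seed length of an extractor, and we do not know whether it can be made constant. We have not extended Theorem 4 to $2<p<\infty$ with $s\le N/2$, where only Theorem 3 applies. The exact count for product encodings with $N\ge2$ and $s\le N/2$ is also unknown. Finally, as in [1], the results assert that good parameters exist and say nothing about finding them by training.

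## A Proof of Theorems 2, 3 and 4

We introduce a norm that measures how large an observable a function needs. We then split the target into dyadic frequency blocks and bound this norm for each block.

Write $[m]=\{0,\dots,m-1\}$. The torus $\mathbb T^N$ carries its probability measure. The degree of a trigonometric polynomial is the largest $\|\omega\|_\infty$ among its frequencies. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$ are the operator, Frobenius and trace norms. We also use $\|C\|_{\infty\to1}=\sup_{\|v\|_\infty\le1}\|Cv\|_1$, which is invariant under transposition.

For bounded $n$ all three theorems hold with $M=0$, so we take $n$ large.

### A.1 The cost of a function

For finite $\Lambda\subset\mathbb Z^N$, let $\|g\|_\Lambda$ be the infimum of $\|u\|_2\|A\|\|v\|_2$ over all representations

$$g(x)=\sum_{a,b}u_aA_{ab}v_b\,e^{i(\lambda_a-\mu_b)\cdot x}. \tag{3}$$

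Here $(\lambda_a)$ and $(\mu_b)$ are finite lists in $\Lambda$, with repetitions allowed. Enlarging $\Lambda$ can only decrease $\|g\|_\Lambda$.

**Lemma 1.**

(a) *$\|\cdot\|_\Lambda$ is a translation-invariant norm on the span of the $e^{i\omega\cdot x}$ with $\omega\in\Lambda-\Lambda$.*

(b) *If $g$ is real and $\|g\|_\Lambda<B$, then $g$ is a model (1) with $\|M\|\le B$ for every Hamiltonian encoding whose spectrum contains $\Lambda$.*

(c) *If $g=\sum_{a,b}C_{ab}e^{i(\lambda_a-\mu_b)\cdot x}$ with $\lambda_a,\mu_b\in\Lambda$, then $\|g\|_\Lambda\le2\|C\|_{\infty\to1}$.*

(d) *If $K\ge1$, $\deg g\le K$ and $m\ge2NK$, then $\|g\|_{[m]^N}\le(1+O(K^{N/2+1}/m))\|g\|_\infty$.*

(e) *Let $4\mid L$, $\deg g\le L/4$ and $\deg h<L$. If $g=h$ on the grid $(2\pi/L)\mathbb Z^N$, then $\|g\|_{\Lambda'}\le9^N\|h\|_\Lambda$, where $\Lambda'=\Lambda+L\{-1,0,1\}^N$.*

*Proof.* (a) Clearly $\|g\|_\infty\le\|g\|_\Lambda$, and a translation only changes the phases of $u$ and $v$. For the triangle inequality, scale two representations so that each has $\|A\|=1$ and $\|u\|_2=\|v\|_2$, and take their direct sum.

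(b) Take (3) with unit vectors $u,v$ and $\|A\|<B$. Use the diagonal encoding with eigenvalues $(\lambda_a),(\mu_b)$, the state $(\bar u,v)/\sqrt2$ and the observable $\begin{pmatrix}0&A\\A^\dagger&0\end{pmatrix}$. The output is $\operatorname{Re}g=g$.

The nonzero projections of this state onto the joint eigenspaces are orthogonal eigenvectors with distinct eigenvalues in $\Lambda$. The encoded state stays in their span. Map them isometrically to eigenvectors of the given encoding with the same eigenvalues, and carry over the state and the compression of the observable.

(c) Grothendieck's theorem in factorization form [21] gives $C=\operatorname{diag}(u)A\operatorname{diag}(v)$ with unit vectors $u,v$ and $\|A\|\le2\|C\|_{\infty\to1}$.

(d) Define $h$ by $\hat h(\omega)=\hat g(\omega)/\prod_j(1-|\omega_j|/m)$ for $\|\omega\|_\infty\le K$, and $\hat h(\omega)=0$ otherwise. The Toeplitz matrix $A=(\hat h(a-b))_{a,b\in[m]^N}$ has norm at most $\|h\|_\infty$. With uniform unit vectors $u,v$ it represents $g$. Finally,

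$$\|h-g\|_\infty\le\frac{2NK}m\sum_\omega|\hat g(\omega)|\le\frac{2NK}m(2K+1)^{N/2}\|g\|_\infty.$$

(e) Put $h_1=h\sum_{\nu\in\{-1,0,1\}^N}e^{iL\nu\cdot x}$, so that $\|h_1\|_{\Lambda'}\le3^N\|h\|_\Lambda$. For $\|\omega\|_\infty\le L/2$, agreement on the grid gives

$$\hat h_1(\omega)=\sum_{\nu\in\mathbb Z^N}\hat h(\omega+L\nu)=\sum_{\nu\in\mathbb Z^N}\hat g(\omega+L\nu)=\hat g(\omega).$$

Thus $g$ is the convolution of $h_1$ with the tensor de la Vallée Poussin kernel whose coefficients equal 1 up to degree $L/4$ and vanish from degree $L/2$ on. This kernel has $L^1$ norm at most $3^N$. Now apply (a). ∎

### A.2 Dyadic blocks and proof of Theorem 2

Each $f^*\in\mathcal F$ extends to $\mathbb R^N$ with $W^{s,p}$ norm $O(1)$ [22]. Since $s>N/p$, these extensions share a modulus of continuity. As in [1], we multiply by a fixed smooth cutoff equal to 1 on $U$ and periodize. If the cutoff is supported close enough to $U$, the resulting function, still called $f^*$, satisfies $\|f^*\|_{W^{s,p}(\mathbb T^N)}\lesssim1$ and $\|f^*\|_\infty\le1+\eta/8$.

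Let $P_j$ be the tensor de la Vallée Poussin mean of degree less than $2^j$ that reproduces degree $2^{j-1}$. Put $g_j=P_jf^*-P_{j-1}f^*$. The Jackson, Bernstein and Nikol'skii inequalities [23] give

$$\|f^*-P_jf^*\|_{W^{k,p}}\lesssim2^{-j(s-k)},\qquad\|g_j\|_{L^q}\lesssim2^{-js+jN(1/p-1/q)_+}\quad(1\le q\le\infty). \tag{4}$$

**Lemma 2.** *There is a constant $C_0$ with the following property. Let $C_0\le j_0\le J$, and let $\Lambda\supset[m]^N$ with $m\ge C_02^{j_0(N/2+1)}$. If*

$$\sum_{j_0<j\le J}\|g_j\|_\Lambda<\eta B/4, \tag{5}$$

*then $E(f^*;S,B)\lesssim2^{-J(s-k)}$ for every Hamiltonian encoding $S$ whose spectrum contains $\Lambda$.*

*Proof.* For large $C_0$, (4) with $q=\infty$ gives $\|P_{j_0}f^*\|_\infty\le1+\eta/4$. Lemma 1(d) then gives $\|P_{j_0}f^*\|_\Lambda\le1+\eta/2$. Hence $\|P_Jf^*\|_\Lambda<1+\eta/2+\eta B/4\le B$. Apply Lemma 1(b) and (4). ∎

*Proof of Theorem 2.* The spectrum $\Lambda$ contains $[Q]^N$. The numbers $Qt-a$ with $1\le t\le Q$ and $a\in[Q]$ cover $1,\dots,Q^2$. So $\|e^{i\omega\cdot x}\|_\Lambda\le1$ whenever $\|\omega\|_\infty\le Q^2$. Let $p_0=\min\{p,2\}$. For $2^j\le Q^2$, the Hölder and Hausdorff–Young inequalities give

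$$\|g_j\|_\Lambda\le\sum_\omega|\hat g_j(\omega)|\lesssim2^{jN/p_0}\|g_j\|_{L^{p_0}}\lesssim2^{-j(s-N/p_0)}.$$

Since $s>N/p_0$, (5) holds with $j_0$ a large constant and $2^J=Q^2=2^{2n/N-2}$. ∎

### A.3 Random spectra

The following lemma is the argument of [16].

**Lemma 3.** *A random complex matrix $C$ with independent rows satisfies*

$$\mathbb E\|C\|_{\infty\to1}\le2\sup_{\|v\|_\infty\le1}\sum_a\mathbb E|(Cv)_a|+4\sum_b\Big(\sum_a\mathbb E|C_{ab}|^2\Big)^{1/2}.$$

*Proof.* We have $\|C\|_{\infty\to1}\le2\sup_v\sum_a|\operatorname{Re}(Cv)_a|$. Let $\sigma_a$ be independent uniform signs. By symmetrization and contraction [24], the expected supremum of the centered sum is at most

$$2\,\mathbb E\sup_v\sum_a\sigma_a\operatorname{Re}(Cv)_a=2\sum_b\mathbb E\Big|\sum_a\sigma_aC_{ab}\Big|.$$

Cauchy–Schwarz finishes the proof. ∎

**Lemma 4.** *Let $L\ge4$ be a power of two and $D\ge L^{N/2}$ an integer. There is a random set $\Lambda\subset\mathbb Z^N$, always of size $O(D)$, such that every $g$ of degree at most $L/4$ satisfies*

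$$\mathbb E\|g\|_\Lambda\lesssim\|g\|_\infty+(L^N/D)^{1/2}\|g\|_{L^2}.$$

*Proof.* Identify $G=\mathbb Z_L^N$ with $[L]^N$. Let $c:G\to\mathbb C$ list the Fourier coefficients of $g$ modulo $L$, so that $\|c\|_2=\|g\|_{L^2}$. Draw $a_1,\dots,a_D,b_1,\dots,b_D$ independently and uniformly from $G$. Let $r(\omega)$ count the pairs $(j,l)$ with $a_j-b_l\equiv\omega$. Its mean is $r=D^2/L^N\ge1$. Put $c'(\omega)=c(\omega)(1-r(\omega)/r)$ and

$$h_1=\frac1r\sum_{j,l}c(a_j-b_l)e^{i(a_j-b_l)\cdot x},\qquad h_2=\sum_{\omega\in[L]^N}c'(\omega)e^{i\omega\cdot x}.$$

Then $h_1+h_2=g$ on the grid. By Lemma 1(e), it suffices to prove the bound for $h_1$ and for $h_2$, each with its own set of size $O(D)$.

*Step 1: the main term.* Let $\mu=D/L^N$. Consider the matrices $T=(c(a-b))_{a,b\in G}$, $T'=(c(a-b_l))_{a\in G,\,l}$ and $T''=(c(a_j-b_l))_{j,l}$. The eigenvalues of the circulant $T$ are values of $g$, so $\|T\|_{\infty\to1}\le L^N\|g\|_\infty$. Apply Lemma 3 to the transpose of $T'$, and then to $T''$ conditionally on the $b_l$:

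$$\mathbb E\|T'\|_{\infty\to1}\lesssim\mu\|T\|_{\infty\to1}+L^N\sqrt\mu\,\|c\|_2,\qquad\mathbb E\|T''\|_{\infty\to1}\lesssim\mu\,\mathbb E\|T'\|_{\infty\to1}+D\sqrt\mu\,\|c\|_2.$$

Let $\Lambda_1$ consist of the $a_j$ and $b_l$. Since $r=D\mu$, Lemma 1(c) gives $\mathbb E\|h_1\|_{\Lambda_1}\lesssim\|g\|_\infty+\mu^{-1/2}\|c\|_2$.

*Step 2: a fourth moment of the remainder.* Let $\chi:G\to\mathbb C$ be any fixed function of modulus one, and let $y$ be $c\chi$ minus its mean over $G$. Then

$$\sum_\omega c'(\omega)\chi(\omega)=-\frac1r\sum_{j,l}y(a_j-b_l).$$

Expand the fourth absolute moment of the double sum. A term vanishes if some $a_j$ or $b_l$ occurs in it exactly once. The $D^2$ terms involving a single pair $(j,l)$ are each $O(\|c\|_2^4/L^N)$.

In each of the other $O(D^4)$ terms, the four factors split into two couples, with different index pairs inside each couple. Differences with different index pairs are independent. So Cauchy–Schwarz bounds the term by $(\|c\|_2^2/L^N)^2$. As $r\ge1$, we obtain

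$$\mathbb E\Big|\sum_\omega c'(\omega)\chi(\omega)\Big|^4\lesssim r^{-2}\|c\|_2^4. \tag{6}$$

*Step 3: an exact representation of the remainder.* Choose a prime $q$ with $L\le q^2\le16L$. The additive map $\phi(t,t')=t+qt'$ on $\mathbb Z^N\times\mathbb Z^N$ sends $I=[q]^{2N}$ bijectively onto $[q^2]^N$. Define $\tilde c(w)=c'(\phi(w))$ if $w\in I$ and $\phi(w)\in[L]^N$, and $\tilde c(w)=0$ elsewhere on $\mathbb Z^{2N}$. Let $\alpha(w)=\sum_{w'}\tilde c(w'+w)\overline{\tilde c(w')}$. Apply (6) with $\chi(\phi(w))=e^{i\theta\cdot w}$ and integrate over $\theta\in\mathbb T^{2N}$. By Parseval,

$$\mathbb E\|\alpha\|_2^2\lesssim r^{-2}\|c\|_2^4. \tag{7}$$

Identify $I$ with $\mathbb F_q^{2N}$. Using fresh randomness, let $V\subset I$ be the graph of a uniformly random linear map on $\mathbb F_q^N$. Let $V'\subset I$ contain one independent uniform point of each coset of $V$. Every $w\in I$ is uniquely $a+q\nu-b$ with $a\in V'$, $b\in V$ and $\nu\in\{0,1\}^{2N}$. Therefore

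$$h_2=\sum_\nu\sum_{a\in V',\,b\in V}C^\nu_{ab}\,e^{i(\phi(a+q\nu)-\phi(b))\cdot x},\qquad C^\nu_{ab}=\tilde c(a+q\nu-b).$$

This uses a set $\Lambda_2$ of $O(q^N)=O(D)$ eigenvalues.

Fix $\tilde c$ and $V$, and put $\Sigma=\sum_{b,b'\in V}|\alpha(b-b')|$. The rows of $C^\nu$ are independent. The two sums in Lemma 3 are bounded by

$$q^{-N}\sum_{a\in I}\Big|\sum_b\tilde c(a+q\nu-b)v_b\Big|\le\Big(\sum_{a\in\mathbb Z^{2N}}\Big|\sum_b\tilde c(a-b)v_b\Big|^2\Big)^{1/2}\le\sqrt\Sigma$$

and by $q^N(q^{-N}\alpha(0))^{1/2}\le\sqrt\Sigma$, respectively.

A nonzero integer vector in $(-q,q)^{2N}$ lies in $V$ modulo $q$ with probability at most $q^{-N}$. There are fewer than $(2q)^{2N}$ such vectors, so

$$\mathbb E_V\Sigma\le q^N\big(\alpha(0)+q^{-N}(2q)^N\|\alpha\|_2\big)\lesssim q^N\|\alpha\|_2.$$

Lemma 1(c), Jensen's inequality and (7) now give

$$\mathbb E\|h_2\|_{\Lambda_2}\lesssim L^{N/4}r^{-1/2}\|c\|_2\le L^{N/4}r^{-1/4}\|c\|_2=(L^N/D)^{1/2}\|c\|_2.\qquad∎$$

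### A.4 A spectrum for all targets

We replace the random choices by a short list of maps, obtained from the following extractor.

**Theorem 8** [17, Corollary 5.4]. *Let $h\le d$, and let $\delta$ be inverse polynomial in $d$. For $1\le m\le h-4\log(1/\delta)-O(1)$ there is a list of $2^{O(\log^3d)}$ maps $\mathrm{Ext}:\{0,1\}^d\to\{0,1\}^m$ with the following property. Let $\tau_\xi$, $\xi\in\{0,1\}^d$, be positive semidefinite matrices whose sum $\tau$ has trace one. Suppose that $\sum_\xi\operatorname{tr}(E_\xi\tau_\xi)\le2^{-h}$ for every POVM $(E_\xi)$. Then, on average over the list,*

$$\sum_{\kappa\in\{0,1\}^m}\Big\|\sum_{\mathrm{Ext}(\xi)=\kappa}\tau_\xi-2^{-m}\tau\Big\|_{\rm tr}\le2\delta.$$

Let $Q\ge4$ be a power of two and $D=Q^N=2^d$. Put $X=\{0,1\}^d$ and $Y=(2\pi/Q)[Q]^N$. For a map $\gamma:X\to[Q]^N$, let $Z_\gamma$ be the $X\times Y$ matrix with entries $e^{i\gamma(\xi)\cdot y}$. The symbol $\circ$ denotes the entrywise product.

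**Lemma 5.** *There is a set $\mathcal G$ of $2^{O(\log^3d)}$ maps $X\to[Q]^N$ such that every $X\times Y$ matrix $\Psi$ whose rows and columns have Euclidean norm at most one can be written as*

$$\Psi=\sum_{\gamma\in\mathcal G}Z_\gamma\circ A^\gamma,\qquad\sum_{\gamma\in\mathcal G}\|A^\gamma\|\le d^{O(1)}.$$

*Proof.* Let $\delta=1/(12(d+1))$. Choose a positive integer $l_0=O(\log d)$ such that Theorem 8 applies with $h=l-1$ and $m=l-l_0$ whenever $l_0<l\le d$. For each $m$, fix a map $\beta_m:\{0,1\}^m\to[Q]^N$ with

$$\Big|2^{-m}\sum_\kappa e^{i\beta_m(\kappa)\cdot y}\Big|^2\lesssim d\,2^{-m}\qquad(y\in Y,\ y\ne0). \tag{8}$$

A random map has this property with positive probability, by Hoeffding's inequality and a union bound (compare [25]). Let $\mathcal G$ consist of the zero map and the maps $\xi\mapsto\beta_{l-l_0}(\mathrm{Ext}(\xi))$, for all $l$ and all members of the corresponding list. Define

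$$\nu(\Phi)=\max_{\gamma\in\mathcal G}\|Z_\gamma\circ\Phi\|_{\rm tr}.$$

*Step 1: if all rows and columns of $\Phi\ne0$ have norm at most one, then $\|\Phi\|_F^2\le d^{O(1)}\nu(\Phi)$.*

The squared singular values of $\Phi$ are at most $2^d$. Sort them into the interval $[0,2^{l_0}]$ and the intervals $(2^{l-1},2^l]$ with $l_0<l\le d$. For one interval, the corresponding part $\Phi'$ of the singular value decomposition satisfies

$$W:=\|\Phi'\|_F^2=\langle\Phi,\Phi'\rangle\ge\|\Phi\|_F^2/(d+1).$$

The matrix $\Phi'$ is obtained from $\Phi$ by an orthogonal projection on the left, and also by one on the right. So its rows and columns have norm at most one. If the interval is $[0,2^{l_0}]$, then $W\le2^{l_0/2}\|\Phi\|_{\rm tr}$ and we are done.

Otherwise, view the rows of $\Phi'$ as vectors $\varphi_\xi\in\mathbb C^Y$, and let $\rho=\sum_\xi\varphi_\xi\varphi_\xi^\dagger$. This matrix has trace $W$, norm at most $2^l$, rank at most $2^{1-l}W$, and diagonal entries at most one. If $P$ projects onto its range, then $\varphi_\xi\varphi_\xi^\dagger\le P$. Hence every POVM satisfies

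$$\sum_\xi\operatorname{tr}(E_\xi\varphi_\xi\varphi_\xi^\dagger)\le\operatorname{tr}P\le2^{1-l}W.$$

Theorem 8 thus applies to $\tau_\xi=\varphi_\xi\varphi_\xi^\dagger/W$, with $m=l-l_0$. Fix a member of the list that satisfies its inequality. Let $\gamma\in\mathcal G$ be the associated map, and put $\Xi=Z_\gamma\circ\Phi'$.

Let $T_\kappa=\operatorname{diag}(e^{i\beta_m(\kappa)\cdot y})_{y\in Y}$. The rows of $\Xi$ are the vectors $T_{\mathrm{Ext}(\xi)}\varphi_\xi$. Let $\rho'$ be the sum of their outer products, and let $\rho''=2^{-m}\sum_\kappa T_\kappa\rho T_\kappa^\dagger$. The extractor inequality gives $\|\rho'-\rho''\|_{\rm tr}\le2\delta W$. The matrix $\rho''$ has the same diagonal as $\rho$, and its other entries are damped by (8). Therefore

$$\|\rho''\|_F^2\le W+O(d2^{-m})\,2^lW\le\theta W,\qquad\theta=d^{O(1)}.$$

Let $P'$ project onto the eigenspaces of $\rho'$ with eigenvalue above $\theta/\delta^2$. Since $\operatorname{tr}\rho'=W$, its rank is at most $\delta^2W/\theta$. It follows that

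$$\operatorname{tr}(\rho'P')\le2\delta W+\|\rho''\|_F\|P'\|_F\le3\delta W.$$

The eigenvalues of $\rho'$ are the squared singular values of $\Xi$. So $\Xi=\Xi_1+\Xi_2$ with $\|\Xi_1\|\le\sqrt\theta/\delta$ and $\|\Xi_2\|_F^2\le3\delta W$. Consequently,

$$W=\langle Z_\gamma\circ\Phi,\Xi\rangle\le\frac{\sqrt\theta}\delta\,\nu(\Phi)+\|\Phi\|_F\sqrt{3\delta W}\le\frac{\sqrt\theta}\delta\,\nu(\Phi)+\frac W2.$$

This proves Step 1.

*Step 2: every matrix $\Phi$ satisfies $|\sum_{\xi,y}\Phi_{\xi y}\Psi_{\xi y}|\le d^{O(1)}\nu(\Phi)$.*

Repeatedly set to zero a row or column of largest norm, until $\Phi$ vanishes. This takes at most $2D$ steps. Let $t_1\ge t_2\ge\cdots$ be the norms removed. By Cauchy–Schwarz on each removed line, the pairing is at most $\sum_jt_j$.

Zeroing a row or column does not increase $\nu$. Apply Step 1 to the matrix present before the $j$-th removal, divided by $t_j$. This gives

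$$\sum_{j'\ge j}t_{j'}^2\le\zeta\,t_j,\qquad\zeta=d^{O(1)}\nu(\Phi).$$

In particular $t_1\le\zeta$. The $t_j$ in any interval $(t/2,t]$ sum to at most $2\zeta$, as one sees by using the first index in that interval. The $t_j\le t_1/(2D)$ sum to at most $t_1$, and $d+1$ such intervals cover the rest. Thus $\sum_jt_j\le(2d+3)\zeta$.

*Step 3.* The set of sums $\sum_\gamma Z_\gamma\circ A^\gamma$ with $\sum_\gamma\|A^\gamma\|\le1$ is compact, convex and balanced. Its support function for the pairing of Step 2 is $\nu$. The lemma follows from the Hahn–Banach theorem. ∎

**Lemma 6.** *For each power of two $R$ with $1\le R\le Q$ there is a set $\Lambda_{R,Q}\subset\mathbb Z^N$ of size at most $2^{O(\log^3d)}D$ such that every $g$ of degree at most $RQ/4$ satisfies*

$$\|g\|_{\Lambda_{R,Q}}\le d^{O(1)}R^{N/2}\|g\|_\infty.$$

*Proof.* Let $\|g\|_\infty=1$ and $L=RQ$. Let $x$ range over the grid $(2\pi/L)\mathbb Z^N$, so that $Rx\in Y$ modulo $2\pi$. Reduce the frequencies of $g$ modulo $L$ and group them modulo $R$:

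$$g(x)=\sum_{a\in[R]^N}e^{ia\cdot x}F_a(Rx).$$

Parseval's identity on the points $x+(2\pi/R)[R]^N$ gives $\sum_a|F_a(y)|^2\le1$ for all $y\in Y$.

Put $r=D/R^N$ and fix an identification of $X$ with $[R]^N\times[r]$. For $\xi=(a,t)$ define

$$w_a^2=1+\frac1r\sum_{y\in Y}|F_a(y)|^2,\qquad\Psi_{\xi y}=\frac{F_a(y)}{\sqrt r\,w_a},\qquad u_\xi=\frac{w_a}{\sqrt r}.$$

The rows and columns of $\Psi$ have norm at most one. Moreover $\|u\|_2^2=\sum_aw_a^2\le2R^N$, and $g(x)=\sum_\xi u_\xi e^{ia\cdot x}\Psi_{\xi,Rx}$.

Decompose $\Psi$ by Lemma 5, and let $\mathsf F_{yb}=D^{-1/2}e^{ib\cdot y}$, $b\in[Q]^N$, be the unitary Fourier matrix. By Fourier inversion, on the grid,

$$g(x)=\sum_{\gamma\in\mathcal G}\ \sum_{\xi=(a,t)}\ \sum_{b\in[Q]^N}u_\xi\,(A^\gamma\mathsf F)_{\xi b}\,D^{-1/2}\,e^{i(a+R\gamma(\xi)-Rb)\cdot x}.$$

For each $\gamma$ this has the form (3) with $\|v\|_2=1$. The eigenvalues $a+R\gamma(\xi)$ and $Rb$ lie in $[L]^N$, number at most $(|\mathcal G|+1)D$, and do not depend on $g$. Lemma 1(a) and (e) finish the proof. ∎

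### A.5 Proof of Theorems 3 and 4

Write $K=K(n,B)$ and $s'=\min\{s,N/3\}$. By (2) and (4),

$$K^{N/2-s'}\le2^{n/2}B,\qquad N/2-s'\ge N/6,\qquad\|g_j\|_{L^2}\lesssim2^{-js'}. \tag{9}$$

*Proof of Theorem 3.* Let $j_0$ be a large constant and $c\le1/8$ a small one, both depending on $\delta$. Let $J$ be the largest integer with $2^J\le cK$. For $j_0<j\le J$, apply Lemma 4 with

$$L_j=2^{j+2},\qquad D_j=\lceil2^n(2^j/K)^{N/6}\rceil.$$

The condition $D_j\ge L_j^{N/2}$ follows from $K^{N/2}\le2^n$ and $c\le1/8$.

Let $\Lambda$ be the union of these random sets and the constant-size cube required by Lemma 2. Its size is $O(c^{N/6}2^n+n)+O_{j_0}(1)$, which is at most $2^n$ for small $c$ and large $n$. Let $S$ be a diagonal $n$-qubit encoding with spectrum $\Lambda$. By (4) and (9),

$$\mathbb E\sum_{j_0<j\le J}\|g_j\|_\Lambda\lesssim\sum_{j_0<j\le J}\Big(2^{-j(s-N/p)}+(2^j/K)^{N/12}B\Big)\lesssim2^{-j_0(s-N/p)}+c^{N/12}B.$$

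Choose $j_0$ and $c$ so that the expectation is at most $\delta\eta B/4$. By Markov's inequality, (5) holds with probability at least $1-\delta$. Lemma 2 gives the claim. ∎

*Proof of Theorem 4.* Let $Q$ be the largest power of two for which $\Lambda=[Q]^N\cup\bigcup_R\Lambda_{R,Q}$ has at most $2^n$ elements. Let $S_n$ be a diagonal encoding with spectrum $\Lambda$. It depends only on $N$ and $n$, and

$$2^{n-O(\log^3n)}\le D=Q^N\le2^n.$$

Take $j_0=\lfloor(\log Q)/(N+2)\rfloor$, and let $J$ be the largest integer with $2^J\le2^{-C_1\log^3n}K$. For a large constant $C_1$ and large $n$, we have $C_0\le j_0\le J$ and $2^{J+2}\le Q^2$. The cube $[Q]^N$ is then large enough for Lemma 2.

For $j_0<j\le J$, apply Lemma 6 with $R=\max\{1,2^{j+2}/Q\}$. Since $p=\infty$, we have $\|g_j\|_\infty\lesssim2^{-js'}$. Using (9),

$$\sum_{j_0<j\le J}\|g_j\|_\Lambda\lesssim n^{O(1)}\sum_{j_0<j\le J}\Big(1+\frac{2^{jN/2}}{\sqrt D}\Big)2^{-js'}\lesssim n^{O(1)}\Big(2^{-j_0s'}+\sqrt{2^n/D}\,(2^J/K)^{N/6}B\Big).$$

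The first term tends to zero because $j_0$ grows linearly in $n$. The second is $o(1)B$ if $C_1$ is large enough. Thus (5) holds for large $n$, uniformly in $B$ and $f^*$, and Lemma 2 gives the claim. ∎

## B Proof of Theorems 5 and 7

We use two classical results.

* **Sign patterns** [26]. If $T\ge P$, then $T$ real polynomials of degree at most $\Delta$ in $P$ variables realize at most $(8e\Delta T/P)^P$ sign vectors in $\{-1,0,1\}^T$.
* **Rudin–Shapiro signs** [27]. There are signs $r_t$ with $|\sum_{t<L}r_te^{it\theta}|\le5\sqrt L$ for all $L$ and $\theta$.

The targets below are supported in a fixed cube inside $U$, and their derivatives of each order $m$ are $O(c_0L^{m-s})$. By interpolation between integer orders, they belong to $\mathcal F$ if the constant $c_0$ is small.

### B.1 Proof of Theorem 5

Put $D=2^n$. Let $L=q^3$ be the least perfect cube with $L\ge C_1K(n,B)$, where $C_1$ is a large constant. Put $T=L^N$ and $\gamma=C_1^{-N/2}$. Either the first condition in (2) is an equality, or the second is and $s<N/4$. Hence

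$$\text{(I)}\quad D\le\gamma\sqrt T\qquad\text{or}\qquad\text{(II)}\quad DB^2\le\gamma\,TL^{-2s}.$$

Divide the cube into $T$ cells of side $h\asymp1/L$, with corners $x_t=x_0+ht$ for $t\in[L]^N$. Fix a nonzero real $\varphi\in C_c^\infty((0,1)^N)$, and put $\psi=\partial_1^k\varphi$. For signs $\sigma_t$, define

$$f_\sigma(x)=c_0L^{-s}\sum_t\sigma_t\,\varphi\Big(\frac{x-x_t}h\Big),$$

$$\Theta_t(u)=h^{k-N}\int\psi\Big(\frac{x-x_t}h\Big)\partial_1^ku(x)\,dx=(-1)^k\int(\partial_1^k\psi)(y)\,u(x_t+hy)\,dy.$$

Then $\Theta_t(f_\sigma)=c_1L^{-s}\sigma_t$ with a constant $c_1>0$. Also $T^{-1}\sum_t|\Theta_t(u)|\lesssim L^{-k}\|u\|_{W^{k,p}(U)}$. It is therefore enough to find $\sigma$ such that all models $f$ under consideration satisfy

$$\frac1T\sum_t\big|\Theta_t(f)-c_1L^{-s}\sigma_t\big|\ge\frac{c_1}4L^{-s}. \tag{10}$$

*Case (I).* For a fixed encoding, each $\Theta_t(f)$ is a cubic polynomial in the $D^2+2D$ real coordinates of $M$ and $\Gamma$.

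For Hamiltonian encodings with arbitrary joint eigenvalues $\lambda_a$, we have

$$\Theta_t(f)=\operatorname{Re}\sum_{a,b}C_{ab}\,z_a(t)\overline{z_b(t)},\qquad z_a(t)=e^{ih\lambda_a\cdot t},$$

with $C_{ab}$ independent of $t$. Write each coordinate of $t$ with three digits in base $q$. Then $z_a(t)$ is a product of $3N$ members of a list of $3Nq$ numbers depending on $\lambda_a$. Treat these numbers and the $C_{ab}$ as free complex variables. The $\Theta_t(f)$ become polynomials of degree $6N+1$ in $2D^2+6NqD$ real variables.

In both settings there are $O(\gamma T)$ variables, since $q\le\sqrt T$. For small $\gamma$, the vector $(\Theta_t(f))_t$ therefore has at most $e^{T/10}$ sign patterns. By Hoeffding's inequality, a uniformly random $\sigma$ agrees with a given pattern in more than $3T/4$ places with probability at most $e^{-T/8}$. So some $\sigma$ differs from every pattern in at least $T/4$ places. This gives (10).

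*Case (II).* For a matrix $Y$, put $X_\sigma(Y)=\sum_t\sigma_t\Theta_t(SYS^\dagger)$, with $\Theta_t$ applied entrywise. It suffices to find $\sigma$ with

$$\|X_\sigma(|\Gamma\rangle\langle\Gamma|)\|_{\rm tr}\lesssim\sqrt{DT}\qquad\text{for all unit vectors }\Gamma. \tag{11}$$

Indeed, (11) gives $T^{-1}|\sum_t\sigma_t\Theta_t(f)|\lesssim B\sqrt{D/T}\le\sqrt\gamma\,L^{-s}$, which implies (10) for small $\gamma$.

For Hamiltonian encodings, take $\sigma_t=r_{t_1}\cdots r_{t_N}$. In the joint eigenbasis, the $(a,b)$ entry of $X_\sigma(|\Gamma\rangle\langle\Gamma|)$ is $O(|\Gamma_a||\Gamma_b|\sqrt T)$, whatever the eigenvalues are. Then (11) follows from $\|\cdot\|_{\rm tr}\le\sqrt D\|\cdot\|_F$.

For an arbitrary fixed encoding, choose $\sigma$ uniformly at random. The second formula for $\Theta_t$ shows that each summand of $X_\sigma(|\Gamma\rangle\langle\Gamma|)$ has trace norm $O(1)$. For fixed $\Gamma$, the expected trace norm of the sum is thus at most $\sqrt D\,(\mathbb E\|X_\sigma\|_F^2)^{1/2}\lesssim\sqrt{DT}$. By the bounded differences inequality, it exceeds its mean by $u\sqrt T$ with probability at most $e^{-cu^2}$.

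Take $u$ to be a large multiple of $\sqrt D$. A union bound gives a $\sigma$ satisfying (11) on a $1/4$-net of the unit sphere with at most $9^{2D}$ points. Let $F$ be the supremum of the left side of (11) over all $\Gamma$. Each $|\Gamma\rangle\langle\Gamma|$ differs from the projector of a net point by a Hermitian matrix of trace norm at most $1/2$. By its spectral decomposition, this difference contributes at most $F/2$. Hence $F\le O(\sqrt{DT})+F/2$, which proves (11). ∎

### B.2 Proof of Theorem 7

Put $b=N-a$ and $d=2^{n/N}$, and write $x=(z,y)\in\mathbb R^b\times\mathbb R^a$. Let $L$ be a large integer. We show that

$$(d/L)^b\le c_2L^{-s}\quad\Longrightarrow\quad E(f^*;S,B)\gtrsim L^{k-s}\ \text{ for some }f^*\in\mathcal F, \tag{12}$$

where $c_2>0$ may depend on $B$. The theorem follows by taking $L$ to be a small multiple of $\epsilon^{-1/(s-k)}$, since then $d\gtrsim_BL^{1-s/b}$.

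Write the cube as a product of a $z$-cube and a $y$-cube. Let $w(z)$ be a fixed nonzero real bump in the first. Divide the second into $L^a$ cells, and let $\varphi_t(y)$ be rescaled copies of a nonnegative bump of height one, one in each cell. For frequencies $\omega_t\in\{L,\dots,2L-1\}^b$, put

$$f^*=c_0L^{-s}\sum_t\varphi_t(y)\,w(z)\cos(\omega_t\cdot z),\qquad I_t(u;y)=\int w(z)e^{-i\omega_t\cdot z}\,\partial_{z_1}^ku(z,y)\,dz.$$

For $y$ in cell $t$ and large $L$, we have $|I_t(f^*;y)|\gtrsim L^{k-s}\varphi_t(y)$.

Let $\mathcal C\subset\mathbb Z^b$ be the set of integer parts of the joint eigenvalues of the first $b$ registers. It depends only on $S$, and $|\mathcal C|\le d^b$. Split $\Gamma=\sum_{c\in\mathcal C}\Gamma_c$ orthogonally according to these integer parts. Then $S(x)\Gamma_c=e^{-ic\cdot z}\psi_c(x)$, where every $z$-derivative of $\psi_c$ has norm at most $\|\Gamma_c\|_2$. Integration by parts gives, for every model $f$ with $\|M\|\le B$ and every $y$,

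$$|I_t(f;y)|\lesssim BL^k\sum_{c,c'\in\mathcal C}\|\Gamma_c\|_2\|\Gamma_{c'}\|_2\,(1+|c-c'-\omega_t|)^{-b-1}.$$

Choose the $\omega_t$ independently and uniformly, and consider the $\mathcal C\times\mathcal C$ matrix with entries $L^{-a}\sum_t(1+|c-c'-\omega_t|)^{-b-1}$. Each of its row and column sums is an average of $L^a$ independent variables. These variables are nonnegative, bounded by a constant, and have mean $O((d/L)^b)$.

Under the hypothesis of (12) we have $d\le L$. By Chernoff's bound and a union bound, some choice of the $\omega_t$ makes all row and column sums $O((d/L)^b+L^{-a}\log L)$. The Schur test gives the same bound for the operator norm. Since $\sum_c\|\Gamma_c\|_2^2=1$, integrating over the cells yields, for all $\Gamma$ and $M$,

$$\|f-f^*\|_{W^{k,p}(U)}\gtrsim L^{k-s}-O\big(BL^k((d/L)^b+L^{-a}\log L)\big).$$

As $a>s$, this proves (12) for small $c_2$ and large $L$. ∎
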